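# Sharp Covariance Comparison of Inexact and Exact Stochastic Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether solving the Newton system by sketching makes the last iterate of the online Newton method noisier. We consider stepsizes of order $t^{-\beta}$ with $1/2<\beta<1$, for which the limiting covariance can be estimated online from the iterates. For well-specified models with Gaussian or row-norm Kaczmarz sketches, we prove that the trace of the limiting covariance never exceeds that of the exact Newton method, whatever the number $\tau$ of sketching steps. We characterize when this guarantee holds, and show that for arbitrary models and sketches it holds for all large $\tau$. Individual directions can become much noisier, but the largest variance grows by a factor less than $3/2$, and we find the optimal constant for every $\tau$. These results also explain the reported undercoverage of plug-in confidence intervals.

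## 1. Introduction

We consider the stochastic optimization problem

$$\min_{\boldsymbol x\in\mathbb R^d} f(\boldsymbol x)=\mathbb E[f(\boldsymbol x;\xi)],\tag{1}$$

where $d\ge2$ and $f$ is strongly convex with minimizer $\boldsymbol x^\star$. Put

$$B=\nabla^2f(\boldsymbol x^\star),\qquad \Omega=B^{-1}\,\mathbb E[\nabla f(\boldsymbol x^\star;\xi)\nabla f(\boldsymbol x^\star;\xi)^T]\,B^{-1}.$$

We call the model *well-specified* if $\Omega=\sigma^2B^{-1}$ for some $\sigma>0$. Examples are linear regression with independent noise and correctly specified likelihood models.

[10] introduces an online Newton method that replaces each linear solve by $\tau$ sketch-and-project steps [7], and proves that its last iterate is asymptotically normal. Kuang, Na and Anitescu [9] (see also [8]) estimate the limiting covariance by a weighted sample covariance matrix. In their experiments with correlated designs, sketching lengthens the confidence intervals. The plug-in interval, which ignores sketching, covers as rarely as 66% of the time.

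The existing comparison theorems point the same way. For the stepsize $1/t$, [10, Corollary 5.7] shows that the sketched covariance dominates $\Omega$. It also bounds the gap by $3\rho^\tau\|\Omega\|$ when $\rho^\tau<1/3$, where $\rho$ is the contraction rate of the solver. [5] proves domination for the averaged iterate, and [4, 13] extend the theory to accelerated solvers. [14] removes the sketching noise by modifying the algorithm with gradient averaging. However, these comparisons with exact Newton concern the stepsize $1/t$ or the averaged iterate. The inference procedure of [8, 9] uses the last iterate with $\beta<1$. There, to our knowledge, the gap is only known to be $O(\rho^\tau)$. This does not give its sign, and it says little when $\rho^\tau$ is close to one. In the experiments of [9], $\rho^\tau$ can be as large as $0.97$.

We aim to determine what sketching does to the covariance in this regime. Our results are as follows.

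- **The total variance does not increase.** This holds for every $\tau$ under an alignment condition, which is necessary in a precise sense (Theorem 4). Gaussian and row-norm sketches satisfy it on well-specified models (Corollary 5). Without alignment, the conclusion holds for all large $\tau$ (Theorem 6).
- **The extreme variances obey sharp universal bounds.** The largest variance grows by at most an explicit factor $c_\tau<3/2$, and the smallest shrinks by at most a factor $\tau$ (Theorem 9). Neither constant depends on $d$, $B$ or the sketch.
- **The failure of the plug-in interval depends on the projection metric.** For well-specified models, its 95% coverage can be arbitrarily close to zero with the Euclidean metric (Proposition 11). With the Hessian metric it always exceeds 89% (Corollary 10).

Our proofs use the second-moment operator of the solver, which [1] studies for the Kaczmarz method. We combine it with a majorization inequality that goes back to [2].

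**Notation.** For symmetric matrices, $\langle X,Y\rangle=\mathrm{Tr}(XY)$, $\preceq$ is the Loewner order, and $\lambda_1(X)\ge\dots\ge\lambda_d(X)$ are the eigenvalues. For $X\succeq0$ and $z_1\ge\dots\ge z_d\ge0$, we write $X\prec_w(z_i)$ if $\sum_{i\le k}\lambda_i(X)\le\sum_{i\le k}z_i$ for every $k$. All projections are orthogonal. The vectors $\boldsymbol e_i$ form the canonical basis, $\mathbf 1$ is the all-ones vector, and $Z\sim\mathcal N(0,1)$.

## 2. Recap: Inexact Newton Method and Its Limiting Covariance

Iteration $t$ of the method in [9] has three steps.

**Step 1: Sample.** Draw $\xi_t$ and set $\bar g_t=\nabla f(\boldsymbol x_t;\xi_t)$. Let $B_t$ be the average of the past sample Hessians plus a vanishing modification, determined by the past.

**Step 2: Sketch.** Draw i.i.d. copies $S_1,\dots,S_\tau$ of a random matrix $S\in\mathbb R^{d\times q}$, independently of $\xi_t$. Starting from $\boldsymbol z_0=\mathbf 0$, compute

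$$\boldsymbol z_{j}=\boldsymbol z_{j-1}-B_tS_j(S_j^TB_t^2S_j)^\dagger S_j^T(B_t\boldsymbol z_{j-1}+\bar g_t),\qquad j=1,\dots,\tau.\tag{2}$$

**Step 3: Update.** Set $\bar\Delta\boldsymbol x_t=\boldsymbol z_\tau$ and $\boldsymbol x_{t+1}=\boldsymbol x_t+\bar\alpha_t\bar\Delta\boldsymbol x_t$, where $\beta_t\le\bar\alpha_t\le\beta_t+\chi_t$.

**Assumption 1** *The losses are twice continuously differentiable, with $\|\nabla^2f(\boldsymbol x;\xi)\|\le H(\xi)$. Both $H(\xi)$ and $\nabla f(\boldsymbol x^\star;\xi)$ have finite fourth moments, $\Omega\succ0$, and $B_t\succeq\gamma_BI$ for a constant $\gamma_B>0$. Moreover, $\beta_t=c_\beta/(t+1)^\beta$ with $c_\beta>0$ and $1/2<\beta<1$, and $\chi_t=O(\beta_t^2)$.*

**Assumption 2** *The projection $P$ onto the range of $BS$ satisfies $\mathbb EP\succ0$.*

Let $Q=I-P$, and let $Q_1,\dots,Q_\tau$ be i.i.d. copies of $Q$. Define

$$K=\mathbb EQ,\qquad R=Q_\tau\cdots Q_1,\qquad A=I-K^\tau,\qquad\Gamma=\mathbb E[(I-R)\Omega(I-R)^T].$$

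Let $\Xi_\tau$ be the unique solution of

$$A\,\Xi_\tau+\Xi_\tau A=\Gamma.\tag{3}$$

This is the matrix $\Xi^\star$ of [9, Theorem 7], which the weighted sample covariance estimates. The exact Newton method corresponds to $R=0$ and has limiting covariance $\Xi_\infty=\Omega/2$.

The normality theorem of [9] assumes a lower bound on $\tau$ to secure global convergence. The following standard fact shows that $\Xi_\tau$ is also the relevant matrix for small $\tau$. Its proof is in Appendix A.2.

**Proposition 3** *Under Assumptions 1 and 2, let $\tau\ge1$. If $\boldsymbol x_t\to\boldsymbol x^\star$ and $B_t\to B$ almost surely, then $\beta_t^{-1/2}(\boldsymbol x_t-\boldsymbol x^\star)\xrightarrow{d}\mathcal N(\mathbf 0,\Xi_\tau)$. For quadratic losses, both almost sure limits hold for every $\tau$.*

Assumptions 1 and 2 remain in force throughout. We refer to $\mathrm{Tr}\,\Xi_\tau$ as the asymptotic mean squared error.

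## 3. Comparison of mean squared errors

Write $\rho_i=\lambda_i(K)\in[0,1)$ and $\omega_i=\lambda_i(\Omega)$. We say that $K$ and $\Omega$ are *aligned* if some orthonormal basis $\{\boldsymbol v_i\}$ satisfies $K\boldsymbol v_i=\rho_i\boldsymbol v_i$ and $\Omega\boldsymbol v_i=\omega_i\boldsymbol v_i$ for all $i$. This means that the solver is slowest in the directions where the Newton step is noisiest.

We call the sketch *decoupled* if $PK=KP$ almost surely. An example is a coordinate sketch with diagonal $B$. The proofs for this section are in Appendix A.3.

**Theorem 4** *(total variance) (a) Suppose $K$ and $\Omega$ are aligned. For all $\tau\ge1$ and $k\le d$,*

$$\sum_{i\le k}\boldsymbol v_i^T\Xi_\tau\boldsymbol v_i\le\sum_{i\le k}\boldsymbol v_i^T\Xi_\infty\boldsymbol v_i.\qquad\text{In particular,}\quad\mathrm{Tr}\,\Xi_\tau\le\mathrm{Tr}\,\Xi_\infty.\tag{4}$$

*For each $\tau\ge2$, the traces are equal if and only if the sketch is decoupled.*

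*(b) Conversely, suppose $0\prec K\prec I$ is not aligned with $\Omega$. Then some sketching distribution with $\mathbb EQ=K$ has $\mathrm{Tr}\,\Xi_1>\mathrm{Tr}\,\Xi_\infty$.*

**Corollary 5** *Let $\Omega=h(B)$ for a positive nonincreasing function $h$, as in any well-specified model. Then $\mathrm{Tr}\,\Xi_\tau\le\mathrm{Tr}\,\Xi_\infty$ for every $\tau\ge1$ in both of the following cases:*

1. *$S$ has i.i.d. standard Gaussian entries and $q<d$;*
2. *$S=\boldsymbol e_i$ with probability $\|B\boldsymbol e_i\|^2/\|B\|_F^2$, the row-norm rule of [12].*

*For $\tau\ge2$, the inequality is strict unless $B$ is a multiple of $I$ in case 1, or diagonal in case 2.*

In case 2, the probabilities may be computed from $B_t$ without changing the limit.

Sketching has two opposite effects. It damps the mean step by the factor $A$, and it injects noise, part of which lands in directions where the restoring drift is very weak. For decoupled sketches the two effects cancel exactly in the trace. Theorem 4 says that under alignment the injected noise never outweighs the damping.

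The comparison is at equal stepsizes. It contradicts no efficiency bound, since both methods converge at the rate $t^{-\beta/2}$. Damping also slows the decay of the initial error, which the limit does not record.

**Theorem 6** *(arbitrary models and sketches) If the sketch is decoupled, then $\mathrm{Tr}\,\Xi_\tau=\mathrm{Tr}\,\Xi_\infty$ for all $\tau$. Otherwise, there are $c>0$ and $\theta\in(0,\rho_1]$ such that*

$$\mathrm{Tr}\,\Xi_\tau=\mathrm{Tr}\,\Xi_\infty-(c+o(1))\,\theta^\tau\qquad\text{as }\tau\to\infty.$$

Thus the mean squared error always approaches that of exact Newton from below.

The experiments of [9] sample coordinates uniformly. Corollary 5 covers this when the rows of $B$ have equal norms. For general $B$ the inequality can fail, but for well-specified models it fails by at most a constant factor.

**Proposition 7** *Let $S$ be uniform on $\{\boldsymbol e_1,\dots,\boldsymbol e_d\}$ and let the model be well-specified. Then $\mathrm{Tr}\,\Xi_\tau\le3\,\mathrm{Tr}\,\Xi_\infty$ for all $B$ and $\tau$. For $d=3$, there exist $B$ and $\tau$ with $\mathrm{Tr}\,\Xi_\tau>\mathrm{Tr}\,\Xi_\infty$.*

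Our method also sharpens the known comparison for the stepsize $1/t$. There the limiting covariance $\tilde\Xi_\tau$ solves (3) with $A$ replaced by $A-I/2$ on the left [10].

**Proposition 8** *If $\rho_1^\tau<1/2$, then for any model and sketch,*

$$0\preceq\tilde\Xi_\tau-\Omega\prec_w\Big(\frac{\omega_i\rho_i^\tau}{1-2\rho_i^\tau}\Big).$$

*All $d$ partial-sum inequalities are equalities if $K$ and $\Omega$ are aligned and $P$ is almost surely diagonal in the basis $\{\boldsymbol v_i\}$.*

The first of these $d$ inequalities already gives the bound $3\rho^\tau\|\Omega\|$ of [10].

## 4. Comparison of directional variances

Define

$$c_\tau=1+\max_{0\le\rho\le1}\frac{\rho-\rho^\tau}{1+\rho}.$$

Then $c_1=1$, $c_2=4-2\sqrt2$, and $c_\tau$ increases to $3/2$. The next theorem needs no alignment. Its proof is in Appendix A.4.

**Theorem 9** *(sharp universal bounds) For every model, every sketch and every $\tau\ge1$,*

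$$\frac1\tau\,\lambda_d(\Xi_\infty)\,I\ \preceq\ \Xi_\tau\ \preceq\ c_\tau\,\lambda_1(\Xi_\infty)\,I.\tag{5}$$

*For each $\tau$, neither constant can be improved uniformly in $d$, even for quadratic losses and uniform coordinate sketches.*

Sketch-and-project can also be run in the Hessian metric [4, 7], where (2) becomes

$$\boldsymbol z_j=\boldsymbol z_{j-1}-S_j(S_j^TB_tS_j)^\dagger S_j^T(B_t\boldsymbol z_{j-1}+\bar g_t).$$

Proposition 3 then holds with a covariance $\Xi^H_\tau$ (Appendix A.2). The matrix $B^{1/2}\Xi_\tau^HB^{1/2}$ solves (3) with $\Omega$ replaced by $B^{1/2}\Omega B^{1/2}$, and $P$ by the projection onto the range of $B^{1/2}S$.

By the *plug-in interval* for $\boldsymbol c^T\boldsymbol x^\star$ we mean $\boldsymbol c^T\boldsymbol x_t\pm1.96(\beta_t\boldsymbol c^T\hat\Xi_t\boldsymbol c)^{1/2}$, where $\hat\Xi_t$ consistently estimates $\Xi_\infty$.

**Corollary 10** *For a well-specified model, every sketch and every $\tau\ge1$,*

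$$\frac1\tau\,\Xi_\infty\preceq\Xi^H_\tau\preceq c_\tau\Xi_\infty,\qquad\mathrm{Tr}(B\,\Xi^H_\tau)\le\mathrm{Tr}(B\,\Xi_\infty),\qquad\det\Xi^H_\tau\le\det\Xi_\infty.$$

*In the setting of Proposition 3, the plug-in interval for any $\boldsymbol c\ne\mathbf 0$ has limiting coverage at least $\Pr(|Z|\le1.96/\sqrt{c_\tau})>0.89$. This coverage bound is sharp for each $\tau$.*

The trace and determinant inequalities say that Hessian-metric sketching increases neither the asymptotic excess risk nor the volume of the confidence ellipsoid.

## 5. Numerical Illustration

We revisit the equi-correlation experiment of [9]. It uses the solver (2), uniform coordinate sketches, and linear regression with

$$B=(1-r)I+r\mathbf 1\mathbf 1^T,\qquad0<r<1,\tag{6}$$

so that $\Omega=B^{-1}$. Lemma 14 gives $\Xi_\tau$ through a two-dimensional recursion. It yields the following limits, proved in Appendix A.5.

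**Proposition 11** *In this model, fix $r$ and $\tau$ and let $d\to\infty$. Then*

$$\frac{\mathbf 1^T\Xi_\tau\mathbf 1}{\mathbf 1^T\Xi_\infty\mathbf 1}\to\frac1r,\qquad\mathrm{Tr}\,\Xi_\tau\to\frac{1+2(\tau-1)(1-r)}{2\tau r^2},\qquad\frac{\mathrm{Tr}\,\Xi_\infty}{d}\to\frac1{2(1-r)}.$$

The limiting plug-in coverage for $\mathbf 1^T\boldsymbol x^\star/d$ therefore tends to $\Pr(|Z|\le1.96\sqrt r)$. This is about 62% for $r=0.2$, and it tends to zero with $r$. Meanwhile the total variance of the sketched iterate stays bounded, whereas that of exact Newton grows linearly in $d$.

Table 1 evaluates Lemma 14 at the settings of [9]; it involves no new simulation. The predicted interval lengths agree closely with the reported ones. For $d=60$ and $\tau=10$, the valid interval for $\mathbf 1^T\boldsymbol x^\star/d$ is 85% longer than under exact solves. Yet the sketched iterate has one third of the mean squared error.

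| $d$ | $\tau$ | Predicted length ratio | Length ratio in [9] | $\mathrm{Tr}\,\Xi_\tau/\mathrm{Tr}\,\Xi_\infty$ |
|---|---|---|---|---|
| 20 | 10 | 1.49 | 1.47 | 0.58 |
| 20 | 20 | 1.39 | 1.36 | 0.64 |
| 20 | 40 | 1.24 | 1.24 | 0.73 |
| 40 | 10 | 1.72 | 1.71 | 0.42 |
| 40 | 20 | 1.67 | 1.65 | 0.45 |
| 40 | 40 | 1.57 | 1.54 | 0.51 |
| 60 | 10 | 1.85 | 1.84 | 0.33 |
| 60 | 20 | 1.81 | 1.78 | 0.35 |
| 60 | 40 | 1.75 | 1.69 | 0.39 |

Table 1: Equi-correlation with $r=0.2$. The predicted ratio is $(\mathbf 1^T\Xi_\tau\mathbf 1/\mathbf 1^T\Xi_\infty\mathbf 1)^{1/2}$. The reported ratio is the sample-covariance length divided by the plug-in length in [9, Table 2].

## 6. Conclusion

For stepsizes with $\beta<1$, sketching redistributes the variance of the last Newton iterate. We proved that the total does not increase under alignment, or for large $\tau$ in general, and we found the optimal universal bounds on the extreme variances. We have not determined the best constant in Proposition 7, which lies in $(1,3]$. Our proofs use that each inner step is a projection, so they do not cover accelerated solvers.

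## Appendix A. Proofs

### A.1. Preparation Lemmas

Define $\Phi(X)=\mathbb E[QXQ]$ on symmetric matrices. This map is self-adjoint. It is also *positive*, meaning that $X\succeq0$ implies $\Phi(X)\succeq0$. Since $Q^2=Q$, we have $\Phi(I)=K$. By independence, $\mathbb ER=K^\tau$ and $\mathbb E[RXR^T]=\Phi^\tau(X)$. Hence

$$\Gamma=\Omega-K^\tau\Omega-\Omega K^\tau+\Phi^\tau(\Omega).\tag{7}$$

**Lemma 12** *(a) For $X\succeq0$, we have $KXK\preceq\Phi(X)\preceq KXK+\mathbb E[PXP]$.*

*(b) For every symmetric $W$ that commutes with $K$,*

$$2\langle W,\Xi_\tau-\Xi_\infty\rangle=\langle WA^{-1},\Phi^\tau(\Omega)\rangle-\langle WA^{-1}K^\tau,\Omega\rangle.\tag{8}$$

*(c) If the sketch is decoupled, then $\mathrm{Tr}\,\Xi_\tau=\mathrm{Tr}\,\Xi_\infty$.*

**Proof** (a) With $\bar P=\mathbb EP$,

$$\Phi(X)-KXK=\mathbb E[(P-\bar P)X(P-\bar P)]=\mathbb E[PXP]-\bar PX\bar P.$$

(b) By (3) and (7), the difference $D=\Xi_\tau-\Omega/2$ satisfies

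$$AD+DA=\Phi^\tau(\Omega)-\tfrac12(K^\tau\Omega+\Omega K^\tau).\tag{9}$$

Multiply by $WA^{-1}$ and take traces.

(c) If $Q$ commutes with $K$, then $\Phi(h(K))=h(K)K$ for any function $h$. Thus $\Phi^\tau(A^{-1})=A^{-1}K^\tau$. By self-adjointness, (8) vanishes for $W=I$. ■

The next lemma is a version of the majorization inequality of [2]. We include a proof.

**Lemma 13** *Let $X\succeq0$ and $X\prec_w(z_i)$.*

*(a) For $F\succeq0$, we have $\langle F,X\rangle\le\sum_i\lambda_i(F)z_i$.*

*(b) If $\Psi$ is a positive self-adjoint linear map and $\psi_i=\lambda_i(\Psi(I))$, then $\Psi(X)\prec_w(\psi_iz_i)$.*

*Consequently, for all $F,X\succeq0$ and $n\ge0$, with the convention $0^0=1$,*

$$\Phi^n(X)\prec_w(\rho_i^n\lambda_i(X)),\qquad\langle F,\Phi^n(X)\rangle\le\sum_i\lambda_i(F)\rho_i^n\lambda_i(X).\tag{10}$$

**Proof** By Ky Fan's principle, $\sum_{i\le k}\lambda_i(Y)$ is the maximum of $\langle\Pi,Y\rangle$ over projections $\Pi$ of rank $k$. Also, any $Y\succeq0$ can be written as $\sum_l(\lambda_l(Y)-\lambda_{l+1}(Y))\Pi_l$, where $\Pi_l$ is a projection of rank $l$ and $\lambda_{d+1}=0$. Decomposing $F$ in this way proves (a).

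For (b), let $\Pi$ and $\Pi'$ be projections of ranks $k$ and $l$. Positivity and self-adjointness give

$$\langle\Pi,\Psi(\Pi')\rangle\le\min\{\langle\Pi,\Psi(I)\rangle,\langle\Psi(I),\Pi'\rangle\}\le\sum_{i\le\min(k,l)}\psi_i.$$

Decomposing $X$, we obtain

$$\langle\Pi,\Psi(X)\rangle\le\sum_{i\le k}\psi_i\lambda_i(X)\le\sum_{i\le k}\psi_iz_i,$$

where the last step is summation by parts. Maximizing over $\Pi$ proves (b). Iterating (b) and then applying (a) gives (10). ■

**Lemma 14** *Let $B$ be as in (6) and let $S$ be uniform on $\{\boldsymbol e_i\}$. Put*

$$J=\frac{\mathbf 1\mathbf 1^T}d,\qquad p=\frac{(1+(d-1)r)^2}{(1+(d-1)r)^2+(d-1)(1-r)^2},\qquad p'=\frac{1-p}{d-1}.$$

*Suppose $\Omega=a_0J+b_0(I-J)$, and define*

$$m_k=pa_k+(1-p)b_k,\qquad a_{k+1}=(1-p)^2a_k+p(1-p)b_k,\qquad b_{k+1}=(1-2p')b_k+p'm_k.$$

*Then $2\Xi_\tau=a^\star J+b^\star(I-J)$, where*

$$a^\star=a_0+\frac{a_\tau-(1-p)^\tau a_0}{1-(1-p)^\tau},\qquad b^\star=b_0+\frac{b_\tau-(1-p')^\tau b_0}{1-(1-p')^\tau}.$$

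*If $\tau$ is fixed, $a_0$ and $b_0$ are bounded, and $p'\to0$, then $b^\star=\tau^{-1}\sum_{k<\tau}m_k+O(p')$.*

**Proof** The columns of $B$ have equal norms, so $\bar P=B^2/\|B\|_F^2=pJ+p'(I-J)$. Each normalized column $\boldsymbol u$ satisfies $\boldsymbol u^TJ\boldsymbol u=p$. For $X_k=a_kJ+b_k(I-J)$, this gives $PX_kP=m_kP$. Hence

$$\Phi(X_k)=X_k-2\bar PX_k+m_k\bar P=X_{k+1},$$

and (9) gives the formulas for $a^\star$ and $b^\star$.

For the last claim, $0\preceq X_k\preceq\|\Omega\|I$, so all coefficients are bounded. The recursion gives $b_\tau=(1-2\tau p')b_0+p'\sum_{k<\tau}m_k+O(p'^2)$. Substitute this into $b^\star$. ■

### A.2. Proof of Proposition 3

We use the following special case of [6, Theorem 2.2]. Suppose

$$\boldsymbol y_{t+1}=(I-\beta_tA_t)\boldsymbol y_t+\beta_t\boldsymbol\theta_t+\boldsymbol r_t,$$

where:

- $A_t$ is $\mathcal F_{t-1}$-measurable and converges almost surely to a symmetric $A\succ0$;
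- $\boldsymbol\theta_t$ is a martingale difference with uniformly bounded conditional fourth moments, whose conditional covariance converges almost surely to $\Gamma$;
- $\boldsymbol r_t=o(\beta_t^{3/2})$ almost surely.

Then $\beta_t^{-1/2}\boldsymbol y_t\xrightarrow{d}\mathcal N(\mathbf 0,\Xi)$, where $A\Xi+\Xi A=\Gamma$.

**Proof** Let $\boldsymbol y_t=\boldsymbol x_t-\boldsymbol x^\star$, and let $\mathcal F_{t-1}$ be the history before iteration $t$. By (2), $\bar\Delta\boldsymbol x_t=-N_t\bar g_t$ with $N_t=(I-R_t)B_t^{-1}$, where $R_t$ is $R$ with $B_t$ in place of $B$.

We have $\|N_t\|\le2/\gamma_B$. For fixed sketches, $N_t$ is continuous in $B_t$, because $B_tS_j$ has constant rank. By dominated convergence, its first two conditional moments are continuous in $B_t$. This remains true for coordinate sketches whose probabilities depend continuously on $B_t$.

Define

$$A_t=\mathbb E[N_t\mid\mathcal F_{t-1}]\int_0^1\nabla^2f(\boldsymbol x^\star+s\boldsymbol y_t)\,ds,\qquad\boldsymbol\theta_t=(\bar\Delta\boldsymbol x_t+A_t\boldsymbol y_t)\mathbf 1_{\{\|\boldsymbol y_t\|\le1\}}.$$

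The first two conditions follow from the assumed limits and the bound $\|\bar g_t\|\le\|\nabla f(\boldsymbol x^\star;\xi_t)\|+H(\xi_t)\|\boldsymbol y_t\|$.

Almost surely, $\boldsymbol r_t=(\bar\alpha_t-\beta_t)\bar\Delta\boldsymbol x_t$ for all large $t$. Moreover, for a constant $C$,

$$\sum_t\beta_t^{-6}\chi_t^4\,\mathbb E\big[\|\bar\Delta\boldsymbol x_t\|^4\mathbf 1_{\{\|\boldsymbol y_t\|\le1\}}\big]\le C\sum_t\beta_t^2<\infty.$$

This gives the third condition and proves normality.

For quadratic losses, the sample Hessians are i.i.d. Thus $B_t\to B$ and $A_t\to A\succeq(1-\rho_1)I$ almost surely. Expanding the square gives

$$\mathbb E[\|\boldsymbol y_{t+1}\|^2\mid\mathcal F_{t-1}]\le\|\boldsymbol y_t\|^2-2\beta_t\boldsymbol y_t^TA_t\boldsymbol y_t+C\beta_t^2(1+\|\boldsymbol y_t\|^2).$$

Put $\epsilon_t=C\beta_t^2+\beta_t\max\{2\|A_t-A\|-(1-\rho_1),0\}$, which is almost surely summable. The right side is at most

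$$(1+\epsilon_t)\|\boldsymbol y_t\|^2+\epsilon_t-(1-\rho_1)\beta_t\|\boldsymbol y_t\|^2.$$

By the Robbins–Siegmund theorem [11], $\|\boldsymbol y_t\|^2$ converges and $\sum_t\beta_t\|\boldsymbol y_t\|^2<\infty$. Hence $\boldsymbol y_t\to\mathbf 0$.

In the Hessian metric, $N_t=B_t^{-1/2}(I-R_t)B_t^{-1/2}$, where $R_t$ is built from the projections onto the ranges of $B_t^{1/2}S_j$. Assumption 2 says that no nonzero $\boldsymbol v$ has $S^T\boldsymbol v=\mathbf 0$ almost surely, so it does not depend on the metric. The same proof applies to $B^{1/2}\boldsymbol y_t$ and gives $\Xi_\tau^H$. ■

### A.3. Proofs of Section 3

#### A.3.1. Proof of Theorem 4

**Part 1. The inequality.** Take $W=\sum_{i\le k}\boldsymbol v_i\boldsymbol v_i^T$ in (8). The nonzero eigenvalues of $WA^{-1}$, in nonincreasing order, are $1/(1-\rho_i^\tau)$ for $i\le k$. By (10) and alignment,

$$\langle WA^{-1},\Phi^\tau(\Omega)\rangle\le\sum_{i\le k}\frac{\rho_i^\tau\omega_i}{1-\rho_i^\tau}=\langle WA^{-1}K^\tau,\Omega\rangle.$$

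This proves (4).

**Part 2. The equality case.** Lemma 12(c) gives one direction. For the other, let $\tau\ge2$ and suppose the traces are equal.

The right side of (8) with $W=I$ is linear in $\Omega$. By Part 1, it is nonpositive at both $\omega_dI$ and $\Omega-\omega_dI$. Since $\omega_d>0$, it vanishes at $I$.

Let $Y=\Phi(K)$ and $h_i=\rho_i^{\tau-2}/(1-\rho_i^\tau)$. Since $\Phi^\tau(I)=\Phi^{\tau-2}(Y)$, inequality (10) gives

$$\sum_ih_i\rho_i^2=\langle A^{-1},\Phi^{\tau-2}(Y)\rangle\le\sum_ih_i\lambda_i(Y).$$

On the other hand, $Y\prec_w(\rho_i^2)$, and $h_i$ is a strictly increasing nonnegative function of $\rho_i$. Summation by parts therefore forces $\sum_{i\le k}\lambda_i(Y)=\sum_{i\le k}\rho_i^2$ whenever $\rho_k>\rho_{k+1}$.

Fix such a $k$ and a rank-$k$ projection $\Pi$ with $\langle\Pi,Y\rangle=\sum_{i\le k}\rho_i^2$. Put $z_i=\boldsymbol v_i^T\Phi(\Pi)\boldsymbol v_i$. Then

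$$0\le z_i\le\rho_i,\qquad\sum_iz_i=\langle\Pi,K\rangle,\qquad\sum_i\rho_iz_i=\langle\Pi,Y\rangle.$$

Consequently,

$$0=\sum_{i\le k}\rho_i^2-\sum_i\rho_iz_i=\sum_{i\le k}(\rho_i-\rho_k)(\rho_i-z_i)+\sum_{i>k}(\rho_k-\rho_i)z_i+\rho_k\Big(\sum_{i\le k}\rho_i-\langle\Pi,K\rangle\Big).$$

All three terms are nonnegative, so all vanish. Since $\rho_k>\rho_{k+1}\ge0$, the third gives $\Pi=\sum_{i\le k}\boldsymbol v_i\boldsymbol v_i^T$. The second then gives

$$\mathbb E\|(I-\Pi)Q\Pi\|_F^2=\sum_{i>k}z_i=0.$$

Thus $Q$ commutes with $\Pi$ almost surely. As $K$ is a linear combination of $I$ and these projections, the sketch is decoupled.

**Part 3. The converse.** Choose $\epsilon\in(0,1)$ so small that $M=(I-K-\epsilon I/2)/(1-\epsilon)$ has eigenvalues in $[0,1]$. Fix a unit vector $\boldsymbol u$. Let $P$ equal $\boldsymbol u\boldsymbol u^T$ or $I-\boldsymbol u\boldsymbol u^T$, each with probability $\epsilon/2$. Otherwise, let $P$ be the spectral projection of $M$ onto the eigenvalues above an independent uniform variable on $[0,1]$. Then $\mathbb EP=I-K$, and the sketch $S=B^{-1}P$ realizes $P$.

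Let $F=(I-K)^{-1}$. The spectral projections commute with $F$, so (8) gives

$$2\,\mathrm{Tr}(\Xi_1-\Xi_\infty)=-\mathbb E\,\mathrm{Tr}(FQ\Omega P)=-\epsilon\,g(\boldsymbol u),$$

where

$$g(\boldsymbol u)=\boldsymbol u^TF\Omega\boldsymbol u-(\boldsymbol u^TF\boldsymbol u)(\boldsymbol u^T\Omega\boldsymbol u).$$

It suffices to show that $g\ge0$ on the unit sphere implies alignment.

Take unit eigenvectors $\boldsymbol v,\boldsymbol w$ of $F$ with eigenvalues $\mu>\mu'$. For $\boldsymbol u=\boldsymbol v\cos\phi+\boldsymbol w\sin\phi$,

$$g(\boldsymbol u)=\frac{\mu-\mu'}4\sin2\phi\,\big[(\boldsymbol v^T\Omega\boldsymbol v-\boldsymbol w^T\Omega\boldsymbol w)\sin2\phi-2\,\boldsymbol v^T\Omega\boldsymbol w\cos2\phi\big].$$

Small angles of both signs force $\boldsymbol v^T\Omega\boldsymbol w=0$. It then follows that $\boldsymbol v^T\Omega\boldsymbol v\ge\boldsymbol w^T\Omega\boldsymbol w$. Thus $\Omega$ preserves each eigenspace of $K$, and diagonalizing it within these eigenspaces gives an aligned basis. ■

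#### A.3.2. Proof of Corollary 5

In case 2, $K=I-B^2/\|B\|_F^2$, which is aligned with $h(B)$. The sketch is decoupled exactly when every $B\boldsymbol e_i$ is an eigenvector of $B^2$, that is, when $B$ is diagonal.

Expected Gaussian projections are studied in detail in [3]. We need only an elementary property. By rotational invariance, take $B=\mathrm{diag}(\mu_1,\dots,\mu_d)$ with $\mu_1\le\dots\le\mu_d$. Let $\boldsymbol s_i^T$ be the rows of $S$. Changing the sign of one row shows that $\mathbb EP$ is diagonal. Moreover,

$$P_{ii}=\boldsymbol s_i^T\Big(\boldsymbol s_i\boldsymbol s_i^T+\sum_{k\ne i}(\mu_k/\mu_i)^2\boldsymbol s_k\boldsymbol s_k^T\Big)^{-1}\boldsymbol s_i.$$

Suppose $\mu_i\le\mu_j$, and exchange $\boldsymbol s_i$ and $\boldsymbol s_j$ in the formula for $P_{jj}$. The result is the displayed expression with coefficients that are no larger. Hence $\mathbb EP_{ii}\le\mathbb EP_{jj}$, which gives alignment. If $\mu_i<\mu_j$, all $d-1\ge q$ coefficients strictly decrease, so the inequality is strict.

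Finally, the support of $P$ contains all projections of rank $q$. The sketch is therefore decoupled only if $K$, and hence $B$, is a multiple of $I$. Theorem 4 completes the proof. ■

#### A.3.3. Proof of Theorem 6

The argument rests on $\Phi$ contracting faster than $K$. That the classical solver rate is not tight is a known phenomenon [1], and we use a Perron–Frobenius-type irreducibility argument to get the exact form we need.

The decoupled case is Lemma 12(c). Otherwise, split $\mathbb R^d$ orthogonally into minimal subspaces invariant under every projection in the support of $P$. This is possible because the projections are symmetric. All of $Q$, $K$, $R$ and $A$ are block diagonal. Thus (8) with $W=I$ is a sum of expressions of the same form, each involving one diagonal block of $\Omega$.

Blocks on which $K$ is a multiple of the identity contribute zero, by Lemma 12(c). Since the sketch is not decoupled, there is at least one other block. Restrict all matrices to such a block and let $\rho=\|K\|>0$. For symmetric $X$ with $\|X\|_F=1$,

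$$0\le\mathbb E\|QXQ\|_F^2=\langle X,\Phi(X)\rangle=\langle K,X^2\rangle-\tfrac12\mathbb E\|QX-XQ\|_F^2\le\rho.$$

Suppose equality holds on the right. Then $X$ commutes with every projection in the support, so its eigenspaces are invariant. By minimality, $X$ is a multiple of the identity. But then $\langle K,X^2\rangle<\rho$, a contradiction.

Hence the operator norm of $\Phi$ is less than $\rho$, and $\langle A^{-1},\Phi^\tau(\Omega)\rangle=o(\rho^\tau)$. If $\Pi$ projects onto the top eigenspace of $K$, then

$$\langle A^{-1}K^\tau,\Omega\rangle=(\langle\Pi,\Omega\rangle+o(1))\rho^\tau,\qquad\langle\Pi,\Omega\rangle>0.$$

Summing over these blocks proves the theorem, with $\theta$ the largest of their values of $\rho$. ■

#### A.3.4. Proof of Proposition 7

By scaling, take $\Omega=B^{-1}$.

**Part 1. The upper bound.** Put $\boldsymbol u_i=B\boldsymbol e_i/\|B\boldsymbol e_i\|$ and $s=\tau/(d-1)$. The $\boldsymbol u_i$ form a basis and $\bar P=d^{-1}\sum_i\boldsymbol u_i\boldsymbol u_i^T$, so $\boldsymbol u_i^T\bar P^{-1}\boldsymbol u_i=d$. The inequality $1-\rho^\tau\ge\tau\rho^{\tau-1}(1-\rho)$ gives $A^{-1}\preceq I+(\bar P^{-1}-I)/\tau$. Therefore

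$$\boldsymbol u_i^TA^{-1}\boldsymbol u_i\le1+1/s.$$

Let $X_k=\Phi^k(\Omega)$. By (7) and telescoping,

$$\Gamma=A\Omega A+\sum_{k<\tau}K^{\tau-1-k}\big(\Phi(X_k)-KX_kK\big)K^{\tau-1-k}.$$

Lemma 12(a) and $K^jA^{-1}K^j\preceq A^{-1}$ now give

$$2\,\mathrm{Tr}\,\Xi_\tau=\langle A^{-1},\Gamma\rangle\le\mathrm{Tr}\,\Omega+\sum_{k<\tau}\langle A^{-1},\mathbb E[PX_kP]\rangle\le\mathrm{Tr}\,\Omega+\Big(1+\frac1s\Big)\sum_{k<\tau}\langle\bar P,X_k\rangle.$$

Since $\langle\bar P,X_k\rangle=\mathrm{Tr}X_k-\mathrm{Tr}X_{k+1}$, the last sum equals $\mathrm{Tr}\,\Omega-\mathrm{Tr}X_\tau$. By Lemma 12(a), this is at most $\mathrm{Tr}\,\Omega-\langle K^{2\tau},\Omega\rangle$.

Next,

$$\boldsymbol u_i^T\Omega\boldsymbol u_i=B_{ii}/(B^2)_{ii}\le1/B_{ii}\le\Omega_{ii},$$

so $\langle K,\Omega\rangle\ge(1-1/d)\mathrm{Tr}\,\Omega$. Jensen's inequality in an eigenbasis of $K$ yields

$$\frac{\langle K^{2\tau},\Omega\rangle}{\mathrm{Tr}\,\Omega}\ge\Big(1-\frac1d\Big)^{2\tau}\ge e^{-2s}\ge\frac{1-s}{1+s}.$$

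Combining these bounds gives $2\,\mathrm{Tr}\,\Xi_\tau\le3\,\mathrm{Tr}\,\Omega$.

**Part 2. The example.** Let $G$ be the symmetric $3\times3$ matrix with unit diagonal, $G_{12}=G_{13}=1/4$ and $G_{23}=9/10$. It has the eigenvalue $1/10$ with eigenvector $\boldsymbol w=(0,1,-1)^T/\sqrt2$. Its other eigenvalues are at least $1-\sqrt2/4>3/5$.

Let $U=G^{1/2}$, with unit columns $\boldsymbol u_i$. Put $D=\mathrm{diag}(\epsilon,1,1)$ and $B=(DGD)^{1/2}$. The matrix $O=UDB^{-1}$ is orthogonal, and $OB\boldsymbol e_i=D_{ii}\boldsymbol u_i$. After rotation by $O$, the projection $P$ is uniform on $\{\boldsymbol u_i\boldsymbol u_i^T\}$ and $K=I-G/3$, independently of $\epsilon$.

The same rotation turns $\Omega$ into $(U^{-1}D^{-2}U^{-1})^{1/2}$. Thus $\epsilon\Omega\to\boldsymbol v\boldsymbol v^T/\|\boldsymbol v\|$ as $\epsilon\to0$, where $\boldsymbol v=U^{-1}\boldsymbol e_1$. By (8) and continuity, it suffices to find $\tau$ with

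$$\mathbb E\|A^{-1/2}R\boldsymbol v\|^2>\boldsymbol v^TA^{-1}K^\tau\boldsymbol v.$$

Since $\boldsymbol v\perp\boldsymbol w$, the right side is at most $5(4/5)^\tau\|\boldsymbol v\|^2$. By conditional Jensen, the left side is at least

$$\mathbb E(\boldsymbol w^TR\boldsymbol v)^2\ge(29/30)^{2(\tau-2)}\,\mathbb E(\boldsymbol w^TQ_2Q_1\boldsymbol v)^2.$$

If the first two sketches are $\boldsymbol e_1$ and $\boldsymbol e_2$, then $Q_2Q_1\boldsymbol v=\boldsymbol v-\boldsymbol u_1+\boldsymbol u_2/4$. Its inner product with $\boldsymbol w$ is $\boldsymbol w^T\boldsymbol u_2/4\ne0$, so the last expectation is positive. Since $(29/30)^2>4/5$, we may take $\tau$ large and then $\epsilon$ small. ■

#### A.3.5. Proof of Proposition 8

Let $L=A-I/2\succ0$ and $D=\tilde\Xi_\tau-\Omega$. By (7), $LD+DL=\Phi^\tau(\Omega)$. Thus $D=\Psi(\Phi^\tau(\Omega))$, where

$$\Psi(X)=\int_0^\infty e^{-sL}Xe^{-sL}\,ds.$$

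The map $\Psi$ is positive and self-adjoint, and $\Psi(I)=(I-2K^\tau)^{-1}$. Lemma 13 gives the bound. In the diagonal case, $D=(I-2K^\tau)^{-1}K^\tau\Omega$, which attains it. ■

### A.4. Proofs of Section 4

#### A.4.1. Proof of Theorem 9

The solution $\int_0^\infty e^{-sA}\Gamma e^{-sA}ds$ of (3) is linear and monotone in $\Gamma$, and hence in $\Omega$. Since $\omega_dI\preceq\Omega\preceq\omega_1I$, we may take $\Omega=I$. It then suffices to prove

$$A/\tau\preceq\Gamma\preceq c_\tau A,\qquad\text{where }\Gamma=I-2K^\tau+\Phi^\tau(I).$$

**Part 1. The upper bound.** Iterating Lemma 12(a) gives

$$I-\Phi^\tau(I)=\sum_{k<\tau}\Phi^k(I-K)\succeq\sum_{k<\tau}K^{2k}(I-K)=A(I+K^\tau)(I+K)^{-1}.$$

Therefore

$$\Gamma=2A-(I-\Phi^\tau(I))\preceq A\big(I+(K-K^\tau)(I+K)^{-1}\big)\preceq c_\tau A.$$

**Part 2. The lower bound.** Lemma 12(a) also gives $\Phi^\tau(I)=\Phi^{\tau-1}(K)\succeq K^{2\tau-1}$. For $\rho\in[0,1)$, we have $1-\rho\ge(1-\rho^\tau)/\tau$, and so

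$$1-2\rho^\tau+\rho^{2\tau-1}=(1-\rho^\tau)^2+\rho^{2\tau-1}(1-\rho)\ge(1-\rho^\tau)\Big(1-\rho^\tau+\frac{\rho^{2\tau-1}}\tau\Big).$$

The last factor equals $1$ for $\tau=1$. For $\tau\ge2$ it is at least $1/\tau$, because $1-\rho^{2\tau-1}\le2(1-\rho^\tau)$. Hence $\Gamma\succeq A/\tau$.

**Part 3. Sharpness.** Take $f(\boldsymbol x;\xi)=\frac12(\boldsymbol x-\xi)^TB(\boldsymbol x-\xi)$ with $\xi\sim\mathcal N(\mathbf 0,I)$ and $B$ as in (6). Then $\Omega=I$, and Lemma 14 applies with $a_0=b_0=1$.

Fix $\rho\in(0,1)$. As $r$ ranges over $(0,1)$, $p$ ranges over $(1/d,1)$. For large $d$, we can therefore choose $r$ so that $p=1-\rho$. As $d\to\infty$, we have $p'\to0$ and $b_k\to1$ for each $k$. Hence

$$a_\tau\to\rho^{2\tau}+\rho(1-\rho)\sum_{k<\tau}\rho^{2k}=\frac{\rho+\rho^{2\tau}}{1+\rho},\qquad a^\star\to1+\frac{\rho-\rho^\tau}{1+\rho}.$$

Maximizing over $\rho$ shows that $c_\tau$ is optimal.

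Now fix $d$ and let $r\to1$. Then $p\to1$ and $p'\to0$. We have $m_0=1$, while $m_k\to0$ for $k\ge1$. By Lemma 14, $b^\star\to1/\tau$. ■

#### A.4.2. Proof of Corollary 10

The matrix $Y=2\sigma^{-2}B^{1/2}\Xi_\tau^HB^{1/2}$ is twice the solution of (3) with $\Omega=I$. The identity is aligned with every $K$. Theorems 4 and 9 therefore give

$$I/\tau\preceq Y\preceq c_\tau I,\qquad\mathrm{Tr}\,Y\le d.$$

The arithmetic–geometric mean inequality gives $\det Y\le1$. These are the three comparisons.

The limiting coverage is $\Pr\big(|Z|\le1.96(\boldsymbol c^T\Xi_\infty\boldsymbol c/\boldsymbol c^T\Xi^H_\tau\boldsymbol c)^{1/2}\big)$, and $\Pr(|Z|\le1.96/\sqrt{3/2})>0.89$. For sharpness, take linear regression with $B^{1/2}$ of the form (6), uniform coordinate sketches and $\boldsymbol c=\mathbf 1$. Part 3 of the preceding proof then applies to $Y$. ■

### A.5. Proof of Proposition 11

Apply Lemma 14 with $a_0=1/(1+(d-1)r)$ and $b_0=1/(1-r)$. As $d\to\infty$,

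$$da_0\to\frac1r,\qquad d(1-p)\to\frac{(1-r)^2}{r^2},\qquad p'=O(d^{-2}).$$

The recursion gives $b_k\to b_0$ for every $k$, and $da_k\to(1-r)/r^2$ for $k\ge1$. Hence $a^\star/a_0\to1+(1-r)/r=1/r$, which is the first limit.

Furthermore, $dm_0\to1/r^2$, and $dm_k\to2(1-r)/r^2$ for $k\ge1$. Since $a^\star\to0$,

$$2\,\mathrm{Tr}\,\Xi_\tau=a^\star+(d-1)\Big(\frac1\tau\sum_{k<\tau}m_k+O(d^{-2})\Big)\to\frac{1+2(\tau-1)(1-r)}{\tau r^2}.$$

The last limit follows from $2\,\mathrm{Tr}\,\Xi_\infty=a_0+(d-1)b_0$. ■
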